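\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{question}{Question}

\newcommand{\Ra}{\Rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand*\lon{\mskip1mu{:}\mskip1mu}

\title{Conditional information inequalities with small errors:\\ a one-bit barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The line-and-parabola example of Kaced and Romashchenko nearly satisfies the
conditions of the Zhang--Yeung conditional inequality and violates its
conclusion by about one bit. We show that this one bit is extremal. Let $C$ take
at most $N$ values, let $A,B,D$ have arbitrary finite ranges, and let
$I(A\lon B)+I(A\lon B|C)+I(A\lon B|D)\le N^{-\gamma}$. As $N$ grows, the largest
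possible violation tends to $0$ if $\gamma>1/2$, and to exactly one bit if
$1/3<\gamma<1/2$. It is at least $\log_2 3-o(1)$ if $\gamma<1/3$, and of order
$\log N$ if $0<\gamma<1/5$.
\end{abstract}

\section{Introduction}

Zhang and Yeung~\cite{ZY97} proved that
\begin{equation}\label{zy}
I(A\lon B)=I(A\lon B|C)=0\quad\Ra\quad I(C\lon D)\le I(C\lon D|A)+I(C\lon D|B).
\end{equation}
(Throughout, random variables have finite ranges and logarithms are binary.)
Kaced and Romashchenko~\cite{KR12} considered the sum
$$
\Delta=I(A\lon B)+I(A\lon B|C)+I(A\lon B|D)+I(C\lon D|A)+I(C\lon D|B)+H(C|AB).
$$
By~\eqref{zy}, $\Delta=0$ implies $I(C\lon D)=0$. They showed that nevertheless
no inequality $I(C\lon D)\le\kappa\Delta$ is valid. In their example a line $C$
and a parabola $D$ over $\mathbb F_q$ meet at two points $A$ and $B$. The line
takes $N=q^2$ values, $\Delta=O(N^{-1/2})$, and $I(C\lon D)$ tends to $1$. This
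bit records that a discriminant is a square, so it may look like a peculiarity
of quadratic equations.

\begin{question}
Can another distribution get more than one bit from errors of this size, or one
bit from much smaller errors?
\end{question}

Asymptotically, both answers are negative, even if only three of the six terms
of $\Delta$ are small. Define the \emph{error} and the \emph{violation} by
$$
\eps=I(A\lon B)+I(A\lon B|C)+I(A\lon B|D),\qquad
V=I(C\lon D)-I(C\lon D|A)-I(C\lon D|B).
$$
For $\gamma>0$, let $V_\gamma(N)$ be the supremum of $V$ over all distributions
in which $C$ takes at most $N$ values and $\eps\le N^{-\gamma}$. The sizes of the
other three ranges are not restricted.

\begin{theo}\label{main}
Fix $\gamma>0$ and let $N\to\infty$.
\begin{itemize}
\item[(a)] If $\gamma>1/2$, then $V_\gamma(N)\to0$.
\item[(b)] If $1/3<\gamma<1/2$, then $V_\gamma(N)\to1$.
\item[(c)] If $\gamma<1/k$ for an integer $k\ge2$, then
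$V_\gamma(N)\ge\log\binom{k}{\lfloor k/2\rfloor}-o(1)$. In particular,
$V_\gamma(N)\ge\log3-o(1)$ for $\gamma<1/3$.
\end{itemize}
\end{theo}

Thus the worst violation jumps at $\gamma=1/2$, stays at one bit, and jumps again
at $\gamma=1/3$. Since $\eps\le\Delta$ and $I(C\lon D)\le V+\Delta$, we obtain for
every fixed $\gamma>1/3$
$$
\Delta\le N^{-\gamma}\quad\Ra\quad I(C\lon D)\le1+o(1),
$$
and for $\gamma>1/2$ the conclusion becomes $I(C\lon D)=o(1)$. So the example
of~\cite{KR12} is optimal among all distributions, both in its one bit and in its
exponent $1/2$.

When the error is a larger power of $N$, the violation becomes a constant
fraction of $\log N$.

\begin{theo}\label{large}
In each of the following cases, for all large $N$ there is a distribution in
which $C$ takes $N$ values,
$$
I(A\lon B|C)=I(C\lon D|A)=I(C\lon D|B)=0,\qquad I(C\lon D)\ge\theta\log N,
$$
and the indicated bound holds:
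\begin{itemize}
\item[(a)] $\eps\le N^{-\gamma}$, for any $\gamma\in(0,1/5)$ and some
$\theta=\theta(\gamma)>0$;
\item[(b)] $\eps\le N^{-\gamma}$, for any $\theta<1/2$ and some
$\gamma=\gamma(\theta)>0$;
\item[(c)] $I(A\lon B)\le N^{-\gamma}$, for any $\gamma\in(0,1)$ and any
$\theta<(1-\gamma)/2$.
\end{itemize}
The ranges of $A,B,D$ in these distributions are exponentially large.
\end{theo}

The constant $1/2$ in~(b) is optimal. Indeed, Shannon inequalities give
$V\le I(A\lon C)$, $V\le I(B\lon C)$ and
$I(A\lon C)+I(B\lon C)\le H(C)+I(A\lon B)$, so $V\le\frac12(\log N+\eps)$.
Part~(c) shows that the term $I(A\lon B|D)$, which plays no role in~\eqref{zy},
cannot be dropped from Theorem~\ref{main}.

\section{Examples}

In this section we prove the lower bounds in Theorem~\ref{main}, and
Theorem~\ref{large}. Constant variables show that $V_\gamma(N)\ge0$.

\paragraph{Polynomials.}
Fix positive integers $a,b$, put $k=a+b$, and let $q\ge k$ be a prime.
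\begin{itemize}
\item Take a uniformly random sequence of distinct elements $x_1,\dots,x_k$ of
$\mathbb F_q$ and, independently, a uniformly random polynomial $C$ of degree
less than $k$.
\item Put $D=C+(X-x_1)\cdots(X-x_k)$.
\item Let $A$ be the list of the first $a$ points $(x_i,C(x_i))$, and $B$ the
list of the last $b$ points.
\end{itemize}
For $a=b=1$ this is the example of~\cite{KR12} with a monic parabola.

Each of $C$, $D$ and $(C(x_1),\dots,C(x_k))$ is uniform on $q^k$ values and
independent of $(x_1,\dots,x_k)$. Also $C(x_i)=D(x_i)$. Hence each of the three
terms of $\eps$ equals $I(x_1\dots x_a\lon x_{a+1}\dots x_k)=O(1/q)$.
Given $C$, the polynomial $D$ is uniform on $\binom qk$ values. Given $A$, it is
uniform on $q^b$ values, and given $(A,C)$, on $\binom{q-a}{b}$ values. Therefore,
as $q\to\infty$,
$$
I(C\lon D)\to\log k!,\qquad I(C\lon D|A)\to\log b!,\qquad I(C\lon D|B)\to\log a!,
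$$
and $V\to\log\binom ka$. For a large $N$ take a prime $q$ between $N^{1/k}/2$ and
$N^{1/k}$. Then $\eps=O(N^{-1/k})$, which proves Theorem~\ref{main}(c) and the
lower bound in Theorem~\ref{main}(b).

\paragraph{Induced matchings.}
A matching in a graph is \emph{induced} if no other edge joins two of its
vertices.

\begin{lemma}\label{transfer}
Suppose that the edges of an $r$-regular bipartite graph with $n$ vertices in
each part are partitioned into $t\le r^2$ induced matchings. Let $N\ge r^2$ and
$h=N/r^2$. Then there is a distribution with $C$ uniform on $N$ values such that
$I(A\lon B|C)=I(C\lon D|A)=I(C\lon D|B)=0$ and
$$
I(A\lon B)\le\log\Big(1+\frac1h\Big),\qquad
I(A\lon B|D)\le\log\frac nr+\log\Big(1+\frac1h\Big),\qquad
I(C\lon D)\ge\log\frac{r^2}{2t}.
$$
\end{lemma}

\begin{proof}
Number the matchings $1,\dots,t$. Let $u(x,y)$ be the matching that contains the
edge $(x,y)$, and $S_x$ the set of the $r$ matchings that cover the vertex $x$.
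The matchings are induced, so $S_x\cap S_y=\{u(x,y)\}$ for every edge. Let $P_0$
be the law of a random map $\varphi\colon[N]\to\{0,1,\dots,t\}$ with independent
values, where each nonzero value has probability $1/r^2$.
\begin{itemize}
\item Independently, take a uniform edge $(x,y)$, a uniform $C\in[N]$, and a map
$\varphi$ with law $P_0$.
\item Change the value $\varphi(C)$ to $u(x,y)$.
\item Put $D=\varphi$, $A=\varphi^{-1}(S_x)$ and $B=\varphi^{-1}(S_y)$.
\end{itemize}
Given $(x,y,C)$, both sets contain $C$, and the events $c\in A$, $c\in B$ for
$c\ne C$ are mutually independent with probability $1/r$ each. This law does not
depend on $(x,y)$, so $I(A\lon B|C)=0$. It also follows that $(A,B)$ has density
$|A\cap B|/h$ with respect to two independent random sets that contain each point
independently with probability $1/r$. Mutual information is at most the
Kullback--Leibler divergence from any product law, and $\E|A\cap B|\le1+h$. Thus
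$I(A\lon B)\le\E\log(|A\cap B|/h)\le\log(1+1/h)$.

An outcome $(x,y,c,\varphi)$ has probability $P_0(\varphi)/(nrh)$ if $(x,y)$ is an
edge and $\varphi(c)=u(x,y)$, and probability zero otherwise. Summing over $y$, we
see that $C$ is uniform on $A$ given $(x,\varphi)$, hence also given $(A,D)$. So
$I(C\lon D|A)=0$, and likewise $I(C\lon D|B)=0$. Summing over $c$, we see that
$(x,y,\varphi)$ has, on its support, density $\frac nr|A\cap B|/h$ with respect to
the product of two uniform laws and $P_0$. Therefore
$$
I(A\lon B|D)\le I(x\lon y|\varphi)\le\log(n/r)+\log(1+1/h).
$$
Finally, $H(C|D)\le\E\log|\{c:\varphi(c)\ne0\}|\le\log(1+ht)\le\log(2ht)$, while
$H(C)=\log(hr^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{large}]
We apply Lemma~\ref{transfer} to regular bipartite versions of the two graphs of
Alon, Moitra and Sudakov~\cite{AMS}.

(a) Choose $0<\tau<1/2$ with $\tau/(2+\tau)>\gamma$, and then an integer $M$ so
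large that
$$
\frac{\tau\log M-1}{(2+\tau)\log M}>\gamma,\qquad
\sigma:=1-H_2(\tau)-\log(1+1/M)>0,
$$
where $H_2$ is the binary entropy function. Both parts of the graph are copies of
$[M]^\ell$. Two words are adjacent if they agree in fewer than $\tau\ell$
positions. The graph is regular, and $1-r/n\le2^\ell M^{-\tau\ell}$.

Group the edges $(x,y)$ by the sequence of unordered pairs $\{x_i,y_i\}$. Another
edge $(x',y')$ of the same group arises by swapping $x_i$ and $y_i$ on a nonempty
set $J$ of positions where they differ. If $|J|\ge\tau\ell$, then neither $(x,y')$
nor $(x',y)$ is an edge. So greedy colouring splits each group into at most
$2^{H_2(\tau)\ell}$ induced matchings, and
$$
t\le\big(M(M+1)/2\big)^\ell\,2^{H_2(\tau)\ell}=n^2\,2^{-\sigma\ell}.
$$
Take the largest $\ell$ with $M^{(2+\tau)\ell}\le N$. Then $h\ge M^{\tau\ell}$, and
for large $N$ the lemma gives $\eps=O(2^\ell M^{-\tau\ell})\le N^{-\gamma}$ and
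$I(C\lon D)\ge\sigma\ell-O(1)$.

(b), (c) Fix $M>18$ and let $\ell$ be a multiple of $M$. Each part now consists of
the words in $[M]^\ell$ in which all letters occur equally often, so
$n\ge M^\ell/(\ell+1)^M$. Let $\mu$ be the mean of $\|x-y\|^2$ for independent
uniform $x,y\in[M]^\ell$. Join $x$ and $y$ if $\big|\|x-y\|^2-\mu\big|\le\ell$.
Permuting the positions shows that the graph is regular. By Hoeffding's
inequality,
$$
1-r/n\le2(\ell+1)^{2M}e^{-2\ell/M^4}.
$$
Group the edges by the vector $x+y$. Two edges of one group satisfy $x-y'=x'-y$ and
$$
\|x-y'\|^2+\|x-x'\|^2=\tfrac12\big(\|x-y\|^2+\|x'-y'\|^2\big)\le\mu+\ell .
$$
So $(x,y')$ or $(x',y)$ can be an edge only if $\|x-x'\|^2\le2\ell$. The number of
integer vectors of squared norm at most $2\ell$ is at most
$4^\ell(\sum_{j\in\mathbb Z}2^{-j^2})^\ell\le9^\ell$. Greedy colouring gives
$t\le(18M)^\ell$, and for large $\ell$ the lemma yields
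$$
I(C\lon D)\ge\ell\log(M/18)-O(\log\ell).
$$
For~(b), take the largest admissible $\ell$ with $(2M^2)^\ell\le N$. Then
$h\ge2^\ell$, so $\eps\le2^{-\Omega(\ell)}=N^{-\Omega(1)}$, and
$I(C\lon D)/\log N\ge\log(M/18)/\log(2M^2)-o(1)$.
For~(c), take the largest admissible $\ell$ with $2M^{2\ell}\le N^{1-\gamma}$. Then
$h\ge2N^\gamma$, so $I(A\lon B)\le N^{-\gamma}$, and
$I(C\lon D)/\log N\ge(1-\gamma)\log(M/18)/(2\log M)-o(1)$.
In both cases a large enough $M$ completes the proof.
\end{proof}

\section{Upper bound}

Let $\nu\in\{1,2\}$ and $\gamma>1/(\nu+1)$. Suppose that $C$ takes at most $N$
values and $\eps\le N^{-\gamma}$. Put
$$
\eta=\frac{(\nu+1)\gamma-1}{20},\qquad L=\eta\log N,
$$
and note that $\eta\le\gamma/4$. We assume that $N$ is large, so that $L\ge2$. We
complete the proof of Theorem~\ref{main} by showing that
\begin{equation}\label{goal}
V\le\log\nu+O\big(N^{-\eta/32}\log N\big),
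\end{equation}
with a constant that does not depend on the distribution.

Write $p$ for the given distribution and its marginals. Draw $(C,D)$, and then
draw pairs $(A_1,B_1),\dots,(A_m,B_m)$ independently from $p(a,b|C,D)$, where
$m=\lceil N^{\eta/8}\rceil$.

\paragraph{Informal explanations:}
For the line and the parabola, the mixed pair $(A_i,B_j)$ is degenerate
($A_i=B_j$) half of the time. In general, a violation $V$ forces roughly a
fraction $1-2^{-V}$ or more of the mixed pairs to be degenerate. Draw an arc
$i\to j$ for each such pair. If their density exceeds one half, there is a
transitive triangle $i\to j\to k$, $i\to k$. It gives a chain $A_j,B_k,A_i,B_j$
in which neighbours share at least about $\gamma\log N$ bits given $D$. For
$\gamma>1/3$ this is incompatible with the near-independence of the two ends.
The one bit is thus the logarithm of the $2$ in Mantel's theorem. The proof below
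uses a weighted form of that theorem, since $p$ need not be uniform.

\paragraph{Degenerate pairs.}
Consider three distributions on pairs $(a,b)$:
$$
\pi=p(a)p(b),\qquad
\mu_C=\sum_cp(c)p(a|c)p(b|c),\qquad
\mu_D=\sum_dp(d)p(a|d)p(b|d).
$$
By data processing, the divergence of $p(a,b)$ from each of them is at most
$\eps$. We use the standard bound for the Hellinger distance: for any
distributions $P,Q$ and any event $E$,
\begin{equation}\label{hel}
\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\le\sum\big(\sqrt P-\sqrt Q\big)^2
\le D_{\mathrm{KL}}(P\|Q).
\end{equation}
So $\sqrt{\mu_C(E)}$ and $\sqrt{\mu_D(E)}$ are within $2\sqrt\eps$ of
$\sqrt{\pi(E)}$. Put
$$
K(a,b)=\frac{\mu_C(a,b)}{\pi(a,b)}=\sum_c\frac{p(c|a)p(c|b)}{p(c)},
$$
and let $\mathcal B$ be the set of \emph{degenerate} pairs, those with
$K(a,b)>1+N^{-\eta}$. Then
$\sqrt{\mu_C(\mathcal B)}\ge(1+N^{-\eta}/3)\sqrt{\pi(\mathcal B)}$. Hence
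$\sqrt{\pi(\mathcal B)}\le6N^\eta\sqrt\eps$, and
\begin{equation}\label{rare}
\mu_C(\mathcal B),\ \mu_D(\mathcal B)\le64N^{2\eta-\gamma}.
\end{equation}
For $i\ne j$ write $i\to j$ if $(A_i,B_j)\in\mathcal B$. For all $i,j$ put
$$
v_{ij}=\log\frac{p(C|A_i)\,p(C|B_j)\,p(C|D)}{p(C)\,p(C|A_i,D)\,p(C|B_j,D)}.
$$
Then $\E v_{ii}=V$. For $i\ne j$, a value $(a,b,c,d)$ of $(A_i,B_j,C,D)$ has
probability $p(c,d)p(a|c,d)p(b|c,d)$. When this is positive, its product with
$2^{v_{ij}}$ equals $p(d)p(a|d)p(b|d)\cdot p(c|a)p(c|b)/p(c)$. Consequently
\begin{equation}\label{moment}
\E\big[2^{v_{ij}}\mathbf 1_{i\not\to j}\big]
\le\sum_{(a,b)\notin\mathcal B}\mu_D(a,b)K(a,b)\le1+N^{-\eta}\qquad(i\ne j).
\end{equation}

\begin{lemma}\label{chain}
With probability $1-O(m^3N^{-\eta})$ the following holds. If $\nu=1$, every arc
$i\to k$ has $v_{ik}\le-4L$. If $\nu=2$, every transitive triangle $i\to j\to k$,
$i\to k$ has $v_{ik}\le-4L$.
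\end{lemma}

\begin{proof}
Let $\iota(X\lon Y|Z)=\log\frac{\Pr(X,Y|Z)}{\Pr(X|Z)\Pr(Y|Z)}$ be the information
density, evaluated at the random outcome. Since $\E2^{-\iota}\le1$, each density is
at least $-L$ with probability at least $1-N^{-\eta}$. Put
$$
\alpha_i=\iota(A_i\lon C|D),\qquad\beta_i=\iota(B_i\lon C|D),\qquad
\lambda=\gamma\log N-3L.
$$
We claim that, for fixed $i\ne j$, each of the following fails with probability
$O(N^{-\eta})$:
\begin{itemize}
\item[(i)] if $i\to j$, then $\iota(A_i\lon B_j|D)\ge\lambda$;
\item[(ii)] $\iota(A_i\lon B_i|D)\le L$;
\item[(iii)] $\alpha_i+\beta_j+v_{ij}\le\log N+2L$.
\end{itemize}
Statement~(i) fails with probability at most
$2^\lambda\mu_D(\mathcal B)\le64N^{-\eta}$. For~(ii), apply~\eqref{hel} to
$P=p(a,b,d)$, $Q=p(d)p(a|d)p(b|d)$ and $E=\{P>4Q\}$. This gives $P(E)\le4\eps$.

For~(iii), note that
$$
\alpha_i+\beta_j+v_{ij}=\log\frac1{p(C|D)}+\log\frac{p(C|A_i)\,p(C|B_j)}{p(C)}.
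$$
Since $C$ takes at most $N$ values, the first term exceeds $\log N+L$ with
probability at most $N^{-\eta}$. It remains to show that the second term rarely
exceeds $1$. Condition on $C=c$ and put $X=p(c|A_i)$, $Y=p(c|B_j)$. Let $\xi(c)$ be
the probability that \emph{independent} copies of $X$ and $Y$ have product greater
than $2p(c)$. A pair with such a product is degenerate, so
$\E\xi(C)\le\mu_C(\mathcal B)$. If $\xi=\xi(c)<1$, let $x_0$ be the largest value
of $X$ with $\Pr(X\ge x_0)>\sqrt\xi$, and define $y_0$ in the same way. The
definition of $\xi$ forces $x_0y_0\le2p(c)$. Hence, for the actual joint law of $X$
and $Y$,
$$
\Pr\big(XY>2p(c)\big)\le\Pr(X>x_0)+\Pr(Y>y_0)\le2\sqrt\xi .
$$
For $\xi=1$ the bound $2\sqrt\xi$ is trivial. Averaging over $c$ and
using~\eqref{rare}, we get at most
$2\sqrt{\mu_C(\mathcal B)}\le16N^{\eta-\gamma/2}\le16N^{-\eta}$. This proves the
claim.

From now on assume (i)--(iii) for all indices. Assume also that each of the
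$O(m^3)$ densities that we bound below by $-L$ does satisfy this bound.

Let $\nu=1$ and $i\to k$. Since $A_i$ and $B_k$ are independent given $(C,D)$,
$$
\lambda\le\iota(A_i\lon B_k|D)=\alpha_i-\iota(A_i\lon C|B_kD)\le\alpha_i+L,
$$
and similarly $\lambda\le\beta_k+L$. By~(iii),
$v_{ik}\le\log N+4L-2\lambda=(1-2\gamma)\log N+10L=-10L$.

Let $\nu=2$. If $Z$ is independent of $(X,Y)$ given $(C,D)$, expanding the
logarithms gives
$$
\iota(X\lon Y|D)-\iota(X\lon Z|D)-\iota(Y\lon Z|D)+\iota(Z\lon C|D)
=\iota(X\lon Y|ZD)+\iota(Z\lon C|XYD).
$$
We bound the right-hand side below by $-2L$. For a triangle $i\to j\to k$,
$i\to k$, take $(X,Y,Z)=(A_j,A_i,B_k)$ and then $(X,Y,Z)=(A_j,B_j,A_i)$. By~(i),
\begin{align*}
\iota(A_j\lon A_i|D)&\ge2\lambda-\beta_k-2L,\\
\iota(A_j\lon B_j|D)&\ge\iota(A_j\lon A_i|D)+\lambda-\alpha_i-2L .
\end{align*}
Together with~(ii) these give $\alpha_i+\beta_k\ge3\lambda-5L$. By~(iii),
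$v_{ik}\le(1-3\gamma)\log N+16L=-4L$.
\end{proof}

\paragraph{A weighted Mantel theorem.}
The next lemma is proved by the method of Motzkin and Straus~\cite{MS}.

\begin{lemma}\label{mantel}
Consider a finite digraph without loops (opposite arcs are allowed), with a real
number $\rho_i$ at each vertex. For $z_i\ge0$ put
$$
F(z)=\sum_iz_i^2+\sum_{i\ne j,\ i\not\to j}2^{\rho_i-\rho_j}z_iz_j .
$$
\begin{itemize}
\item[(a)] If no arc $i\to k$ has $\rho_i\ge\rho_k-2$, then
$F(z)\ge(\sum_iz_i)^2$.
\item[(b)] If no transitive triangle $i\to j\to k$, $i\to k$ has
$\rho_i\ge\rho_k-2$, then $F(z)\ge\frac12(\sum_iz_i)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $i\ne j$, the coefficient of the monomial $z_iz_j$ is
$$
w_{ij}=2^{\rho_i-\rho_j}\mathbf 1_{i\not\to j}+2^{\rho_j-\rho_i}\mathbf 1_{j\not\to i}.
$$
(a) Suppose $\rho_i\ge\rho_j$. Then $i\not\to j$, and either $\rho_i\ge\rho_j+1$ or
also $j\not\to i$. In both cases $w_{ij}\ge2$.

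(b) Among the minimizers of $F$ on the simplex $\sum z_i=1$, choose one with the
smallest support $S$. Then $w_{ij}<2$ for distinct $i,j\in S$. Otherwise $F$ would
be concave along the segment that moves mass between $i$ and $j$, and an endpoint
would be a minimizer with smaller support. It follows that any two vertices of
$S$ are joined by at least one arc, and that $\rho_i\ge\rho_j+1$ implies $i\to j$
within $S$.

We show that $S$ contains no transitive triangle. If $i\to j\to k$ and $i\to k$,
then $\rho_k>\rho_i+2$ by assumption, so $k\to i$. If $\rho_j\ge\rho_i+1$, then
$j\to k\to i$, $j\to i$ is a forbidden triangle. Otherwise $\rho_k\ge\rho_j+1$, and
$k\to i\to j$, $k\to j$ is a forbidden triangle.

Every tournament on four vertices has a transitive triangle, so $|S|\le3$. If
$|S|\le2$, then $F(z)\ge\sum z_i^2\ge1/2$. If $S=\{1,2,3\}$, its arcs form exactly
one directed cycle. The three reversed pairs are not arcs, and their coefficients
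have product $1$. By the AM--GM inequality,
$F(z)\ge\sum z_i^2+3(z_1z_2z_3)^{2/3}$. Schur's inequality for $s_i=z_i^{2/3}$ gives
$$
\sum_iz_i^2+3(z_1z_2z_3)^{2/3}\ge\sum_{i<j}s_is_j(s_i+s_j)\ge2\sum_{i<j}z_iz_j .
$$
Adding $F(z)\ge\sum z_i^2$, we obtain $2F(z)\ge(\sum z_i)^2$.
\end{proof}

\begin{proof}[Proof of~\eqref{goal}]
By its definition, $v_{ij}$ has the form $f_i+g_j$. With $\rho_i=(f_i-g_i)/2$ we get
$$
v_{ij}=\tfrac12(v_{ii}+v_{jj})+\rho_i-\rho_j .
$$
Put $T=N^{\eta/32}$ and $y_i=\min(2^{v_{ii}/2},T)$. Let $z_i=y_i$ if $v_{ii}\ge-L$,
and $z_i=0$ otherwise. If $z_i,z_k>0$ and $\rho_i\ge\rho_k-2$, then
$v_{ik}\ge-L-2>-4L$. So on the event of Lemma~\ref{chain} we can apply
Lemma~\ref{mantel} to the vertices with $z_i>0$, which gives
$$
\Big(\sum_iz_i\Big)^2\le\nu\Big(mT^2+\sum_{i\ne j}2^{v_{ij}}\mathbf 1_{i\not\to j}\Big).
$$
Outside that event the left-hand side is at most $m^2T^2$. The $z_i$ are
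identically distributed, so by~\eqref{moment}
$$
(\E z_1)^2\le\E\Big(\frac1m\sum_iz_i\Big)^2
\le\nu\Big(\frac{T^2}m+1+N^{-\eta}\Big)+O(T^2m^3N^{-\eta})
=\nu+O(N^{-\eta/16}).
$$
Since $y_1\le z_1+N^{-\eta/2}$, we have $\E y_1\le\sqrt\nu+O(N^{-\eta/16})$. The
inequalities of Jensen and Markov now give
$$
\E[2\log y_1]\le\log\nu+O(N^{-\eta/16}),\qquad\Pr(y_1=T)=O(1/T).
$$
It remains to remove the truncation. We have
$v_{11}\le\log\frac1{p(C)}-\iota(C\lon D|A_1)-\iota(C\lon D|B_1)$. By H\"older's
inequality $\E2^{v_{11}/3}\le N^{1/3}$, and hence $\E(v_{11}-4\log N)^+=O(1/N)$.
Finally,
$$
v_{11}\le2\log y_1+4\log N\cdot\mathbf 1_{y_1=T}+(v_{11}-4\log N)^+ ,
$$
and taking expectations gives~\eqref{goal}.
\end{proof}

\section{Historical comments and motivation}

Whether~\eqref{zy} follows from an unconditional inequality was asked
in~\cite{MMRV}. Kaced and Romashchenko showed that it does not~\cite{KR11}, found
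the line-and-parabola example~\cite{KR12}, and deduced that~\eqref{zy} fails for
almost entropic points~\cite{KR13}. Inequality~\eqref{zy} is one of the ten
conditional Ingleton inequalities classified by Studen\'y~\cite{Studeny} and
Boege~\cite{Boege}. These results say that small errors in the conditions can
matter, but they do not determine how much. Independent copies of the example
of~\cite{KR12} give $j$ bits at error $O(N^{-1/(2j)})$, a bounded violation for
each fixed $\gamma$.

Quantitative stability is known for other conditions. Matveev and
Romashchenko~\cite{MR1} and Csirmaz~\cite{Cs1} bound the Ingleton violation when,
for instance, $I(A\lon C|D)$ and $I(A\lon D|C)$ are small. Their bounds hold for
almost entropic points, so they can have no direct analogue for~\eqref{zy}.
In~\cite{MR2} the Ingleton inequality is proved up to a term $O(\log H(ABCD))$
under a spectral assumption on the pair $(C,D)$. We know of no earlier result that
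identifies a constant such as the one bit of Theorem~\ref{main}.

Several ingredients are borrowed. The computation~\eqref{moment} adapts the
original proof of~\eqref{zy}, and the use of conditionally independent copies is
also due to Zhang and Yeung. The closest relative of Lemma~\ref{chain} is a theorem
of Alon, Moitra and Sudakov~\cite[Theorem~3.9]{AMS}: a bipartite graph with parts
of size $n$ that splits into induced matchings of size $s\ge3$ misses
$\Omega(s^{2/3}n^{4/3})$ edges. Their entropy proof also looks at three edges of
one matching. Here the distribution is arbitrary, only the range of $C$ is
bounded, and the sharp constant requires Lemma~\ref{mantel}. Both graphs in
Section~2 come from~\cite{AMS}. Induced matchings were used to violate the Ingleton
inequality by Csirmaz~\cite{Cs2}, in his account of Takahashi's proof that the
almost entropic cone is not semialgebraic. His distributions have large
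$I(C\lon D|A)$ and $I(C\lon D|B)$, while in Lemma~\ref{transfer} these terms
vanish.

Two questions remain open. We do not know where in the interval $[1/5,1/3]$ the
quantity $V_\gamma(N)$ becomes unbounded. Also, our example with $\log3$ bits has
$I(C\lon D|A)+I(C\lon D|B)\to1$. When all six terms of $\Delta$ are required to be
small, we therefore know only that the one-bit bound holds for $\gamma>1/3$ and
fails for $\gamma<1/4$.

\begin{thebibliography}{99}

\bibitem{ZY97} Z.~Zhang, R.~W.~Yeung.
A non-Shannon-type conditional inequality of information quantities.
IEEE Transactions on Information Theory, 43 (1997), pp.~1982--1986.

\bibitem{KR12} T.~Kaced, A.~Romashchenko.
Conditional and unconditional information inequalities: an algebraic example.
arXiv:1201.6398.

\bibitem{AMS} N.~Alon, A.~Moitra, B.~Sudakov.
Nearly complete graphs decomposable into large induced matchings and their
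applications. arXiv:1111.0253.

\bibitem{MS} T.~S.~Motzkin, E.~G.~Straus.
Maxima for graphs and a new proof of a theorem of Tur\'an.
Canadian Journal of Mathematics, 17 (1965), pp.~533--540.

\bibitem{MMRV} K.~Makarychev, Yu.~Makarychev, A.~Romashchenko, N.~Vereshchagin.
A new class of non-Shannon-type inequalities for entropies.
Communications in Information and Systems, 2 (2002), pp.~147--166.

\bibitem{KR11} T.~Kaced, A.~Romashchenko.
On essentially conditional information inequalities.
IEEE ISIT 2011, pp.~1935--1939.

\bibitem{KR13} T.~Kaced, A.~Romashchenko.
Conditional information inequalities for entropic and almost entropic points.
IEEE Transactions on Information Theory, 59 (2013); arXiv:1207.5742.

\bibitem{Studeny} M.~Studen\'y.
Conditional independence structures over four discrete random variables
revisited: conditional Ingleton inequalities.
IEEE Transactions on Information Theory, 67 (2021), pp.~7030--7049.

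\bibitem{Boege} T.~Boege.
No eleventh conditional Ingleton inequality. arXiv:2204.03971.

\bibitem{MR1} R.~Matveev, A.~Romashchenko.
Structural properties of entropic vectors and stability of the Ingleton
inequality. arXiv:2512.02767.

\bibitem{Cs1} L.~Csirmaz.
Revisiting the stability of the Ingleton inequality: a tropicalization-free
approach. arXiv:2607.16773.

\bibitem{MR2} R.~Matveev, A.~Romashchenko.
Spectral conditions for the Ingleton inequality. arXiv:2602.16536.

\bibitem{Cs2} L.~Csirmaz.
From Ruzsa--Szemer\'edi graphs to non-semialgebraicity of the entropy region.
arXiv:2612.21228.

\end{thebibliography}
\end{document}
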